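# A short proof of asymptotic normality for local polynomial maximum likelihood estimation of Pareto-type tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Beirlant and Goegebeur on the asymptotic normality of local polynomial maximum likelihood estimators for the generalized Pareto distribution. As in their proof, the tail index is smooth, the covariates of the exceedances follow a regular design, and slow variation with remainder holds uniformly over the smoothing window. The argument rests on the linearity of the reciprocal hazard rate in the parameters and on one mean value identity, used twice.

The proof covers every bandwidth with $h\to0$ and $Nh\to\infty$, where $N$ is the number of exceedances. Its centring contains a remainder which the original statement omits. For polynomial degree $p\ge1$, and under the original condition on the threshold, this remainder is negligible if $Nh^{2p+5}$ is bounded. An example shows that the exponent is sharp, so the original statement is false without a correction.

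## 1 Introduction

A response $Z$, observed at the covariate value $s$, is of Pareto type if

$$P(Z>z\mid s)=z^{-1/\gamma(s)}\,l(z;s),\tag{1}$$

where $\gamma(s)>0$ and $l(\cdot;s)$ varies slowly at infinity. Excesses over a high threshold then follow approximately a generalized Pareto distribution (GPD) with shape $\gamma(s)$ (Pickands, 1975).

Without covariates, the resulting maximum likelihood estimator was studied by Smith (1987), Drees et al. (2004) and Dombry et al. (2023). Davison and Smith (1990) introduced parametric regression models for the GPD, and Yoshida (2023) treats additive models.

Beirlant and Goegebeur (2004), henceforth BG, fit the GPD by local polynomial likelihood, building on Fan et al. (1995) and Aerts and Claeskens (1997). Their main result is the asymptotic normality of this estimator. All our references to BG concern the preprint version, where this result is Theorem 6.2 and consistency is Theorem 6.1.

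The proof in BG is the only one known to us. It lists the derivatives of the log-density up to order three and obtains moments from an integral theorem of Goldie and Smith (1987). Consistency comes from a third order expansion and an argument of Lehmann (1983). Normality needs a further expansion, a lemma of Lehmann and a quadratic approximation lemma.

Two observations replace these steps.

1. On the logarithmic scale, the reciprocal hazard rate of the GPD is linear in the parameters, and at the true parameters it is constant. This gives all derivative bounds by inspection, and all information identities by one integration by parts.
2. The score has mean exactly zero at the maximizer of the expected log-likelihood. A mean value identity locates this point, which gives the bias. The same identity, started from this point, gives the normal limit.

The ingredients have precedents. Efron and Johnstone (1990) expressed Fisher information through the hazard rate. Bobbia et al. (2019) compare exceedances with their limit on the logarithmic scale. Centring at a zero of the expected score is classical (Huber, 1967; for local likelihood, Hjort and Jones, 1996). Deterministic lemmas like our Lemma A.2 appear in Kuchibhotla (2018), and Dombry et al. (2023) prove concavity of the GPD likelihood on a fixed ball when there are no covariates. We use none of their results. The probabilistic tools needed are Chebyshev's inequality, Slutsky's lemma and Liapunov's central limit theorem.

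Section 2 defines the estimator and Section 3 states the results. Section 4 shows by examples why they differ from the statements in BG. The proofs are in Appendices 1 to 3.

## 2 Local polynomial maximum likelihood estimation for the GPD

Let $u=u_N$ be a threshold and $h=h_N$ a bandwidth. We condition on the number $N$ of exceedances and on their covariates $x_1,\dots,x_N\in[b_1,b_2]$. The excesses $Y_1,\dots,Y_N$ are then independent, with

$$P(Y_i>y)=\Big(1+\frac yu\Big)^{-1/\gamma(x_i)}\frac{l(u+y;x_i)}{l(u;x_i)},\qquad y\ge0.\tag{2}$$

The approximating GPD at $s$ has shape $\gamma(s)$ and scale $\sigma(s)=u\gamma(s)$.

The point of estimation $x$ is either a fixed interior point or a boundary point $b_1+\alpha h$ or $b_2-\alpha h$, with $\alpha\in[0,1)$ fixed. Put $x_0=\lim x$ and $\mathcal R_x=\{w\in[-1,1]:x+hw\in[b_1,b_2]\}$.

The covariates follow a design density $f_X$, in the sense that

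$$\#\{i:x_i\in\mathcal I\}=N\int_{\mathcal I}f_X+O(\sqrt{Nh})\tag{3}$$

uniformly over intervals $\mathcal I\subset[x-h,x+h]$. The proofs in BG treat $x_1,\dots,x_N$ as the regular design $x_i=F_X^{-1}((i-1)/(N-1))$, for which the error in (3) is at most 2. In their proof and in ours, this is an assumption about the exceedances. It does not follow from regularity of the design of the full sample, because exceedances favour covariate values with heavier tails.

Let $g(y;\sigma,\gamma)=\sigma^{-1}(1+\gamma y/\sigma)^{-1-1/\gamma}$ and $w_i=(x_i-x)/h$. The local log-likelihood of degree $p\ge0$ with kernel $K$ is

$$L_N=\frac1{Nh}\sum_iK(w_i)\log g\Big(Y_i;\sum_{j=0}^p\beta_{1j}(x_i-x)^j,\sum_{j=0}^p\beta_{2j}(x_i-x)^j\Big).\tag{4}$$

Here and below, $i$ runs over the $O(Nh)$ indices with $|w_i|\le1$.

The targets of $\beta_1$ and $\beta_2$ are the vectors $\boldsymbol\sigma(x)$ and $\boldsymbol\gamma(x)$ with entries $\sigma_j(x)=\sigma^{(j)}(x)/j!$ and $\gamma_j(x)=\gamma^{(j)}(x)/j!$, $j=0,\dots,p$. With $H_p=\operatorname{diag}(1,h,\dots,h^p)$, we regard $L_N$ as a function of the scaled error

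$$\theta=\begin{pmatrix}H_p(\beta_1-\boldsymbol\sigma(x))/\sigma(x)\\ H_p(\beta_2-\boldsymbol\gamma(x))\end{pmatrix}\in\mathbb R^{2p+2}.$$

The normalized score of BG is $W^N=\sqrt{Nh}\,\nabla L_N(0)$.

## 3 Consistency and asymptotic normality

We keep the numbering of the conditions in BG and write $\phi_N=\phi(u;x)$.

**C.1.** The true parameters lie in the open set $(0,\infty)^2$.

**C.2.** On $[b_1,b_2]$, the density $f_X$ is differentiable and bounded away from zero.

**C.3.** The kernel $K$ is a symmetric density, Lipschitz on $[-1,1]$ and zero elsewhere.

**C.4.** As $N\to\infty$, we have $h\to0$, $u\to\infty$ and $Nh\to\infty$.

**C.5.** The function $\gamma$, and hence $\sigma$, is $p+2$ times differentiable.

**C.6.** Each $l(\cdot;s)$ is slowly varying with remainder. That is, for every $t>0$,
$$\frac{l(tz;s)}{l(z;s)}=1+c(s)\phi(z;s)\int_1^ty^{\rho(s)-1}dy+o(\phi(z;s)),\qquad z\to\infty,$$
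where $\phi(\cdot;s)$ is positive, tends to zero and varies regularly with index $\rho(s)\le0$.

**C.7.** The order relations in C.6 are uniform over the window. Precisely, as $N\to\infty$, uniformly in $|s-x|\le h$, $z\ge u$ and $1\le t\le e$,
$$\frac{l(tz;s)}{l(z;s)}=1+O(\phi(z;s)),\qquad\phi(z;s)\to0,\qquad\frac{\phi(ez;s)}{\phi(z;s)}\le1+o(1),$$
and $\phi(u;s)=O(\phi_N)$.

**C.8.** The sequence $\sqrt{Nh}\,\phi_N$ is bounded.

Regular variation of $\phi$ is the usual convention in C.6, and is automatic when $c(s)\ne0$. BG state C.7 informally, as permission to replace order terms at $x_i$ by order terms at $x$. The display is the meaning we give to it. For a single $s$, its three relations follow from C.6 by the uniform convergence theorem (Bingham et al., 1987, Chapter 3).

BG also assume $Nh^3\to\infty$, convergence in C.8, and a condition C.9 on the continuity of $c$, $\rho$ and $\phi$ in $s$. We do not need these.

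The information matrix of the GPD is

$$I(\sigma,\gamma)=\frac1{(1+\gamma)(1+2\gamma)}\begin{pmatrix}(1+\gamma)/\sigma^2&1/\sigma\\1/\sigma&2\end{pmatrix}.$$

Measuring scale in units of $\sigma(x)$, put

$$\tau(s)=\big(\gamma(s)/\gamma(x),\ \gamma(s)\big)^T,\qquad A(s)=f_X(s)I(\tau(s)),\qquad r(w)=(1,w,\dots,w^p)^T,$$

and

$$\Sigma_x=A(x)\otimes\int_{\mathcal R_x}Krr^Tdw,\qquad\Gamma_x=A(x)\otimes\int_{\mathcal R_x}K^2rr^Tdw,\qquad\Lambda_x=A'(x_0)\otimes\int_{\mathcal R_x}wKrr^Tdw.$$

The matrices $\Sigma_x$ and $\Gamma_x$ have positive definite limits, since $K$ has mass at least $1/2$ on $\mathcal R_x$.

These are the matrices of BG, who write $A'(x)$ for $A'(x_0)$. The two differ only at moving boundary points ($0<\alpha<1$). There either may be used if $f_X'$ is continuous at the end point.

Finally, let

$$\epsilon_N=h^{p+1}+\phi_N+(Nh)^{-1/2}.$$

**Theorem 1.** *Assume (2), (3) and C.1–C.7. There is a fixed closed ball $B$ about $0$ such that, with probability tending to 1, the equation $\nabla L_N(\theta)=0$ has exactly one solution $\hat\theta$ in $B$. This solution maximizes $L_N$ over $B$, and $\hat\theta=O_P(\epsilon_N)$.*

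*In particular, $\hat\beta_{1j}/\sigma(x)$ and $\hat\beta_{2j}$ are consistent for $\sigma_j(x)/\sigma(x)$ and $\gamma_j(x)$ if $Nh^{2j+1}\to\infty$ and $\phi_N=o(h^j)$. For $j=0$ this is always the case.*

**Theorem 2.** *Assume (2), (3) and C.1–C.7.*

*(a) There are nonrandom matrices $D_N=o(h)+O(\epsilon_N)$ such that*

$$(\Sigma_x^{-1}\Gamma_x\Sigma_x^{-1})^{-1/2}\Big\{\sqrt{Nh}\,\hat\theta-\big(\Sigma_x^{-1}-h\Sigma_x^{-1}\Lambda_x\Sigma_x^{-1}+D_N\big)EW^N\Big\}\xrightarrow{\ d\ }N(0,I_{2p+2}).\tag{5}$$

*(b) The term $D_N$ can be deleted from (5) if and only if $D_NEW^N\to0$. This holds under C.8 and*

$$Nh^{2p+5}=O(1),\tag{6}$$

*except that for $p=0$ at a boundary point we require $Nh^5\to0$.*

Relation (5) without $D_N$ is the conclusion of Theorem 6.2 in BG. They state it with no upper restriction on the rate of $h$, and in that form it is false, as Section 4 shows. Part (a) is the corrected statement for their whole range of bandwidths. Part (b) recovers their formula unchanged. For $p\ge1$ it includes the usual bandwidths, of orders $N^{-1/(2p+3)}$ and $N^{-1/(2p+5)}$.

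## 4 Restrictions on the bandwidth and the threshold

The examples below are not needed for the proofs, but they use formulas from the appendices. In each, the design is regular on $[-\frac12,\frac12]$ and $x=0$. We write $l_0(z)=(1+1/z)/2$ for $z\ge1$. This function satisfies C.6 with $\phi(z)=1/z$ and $c=\rho=-1$.

**The exponent in (6) is sharp for every $p\ge1$.** Fix $0<\kappa<1$ and take

$$\gamma(s)=1+s^{p+1},\quad f_X(s)\propto1+|s|^{1+\kappa},\quad l=l_0,\quad u=N,\quad h=N^{-1/(2p+5+2\kappa)}.$$

All the conditions C.1–C.9 of BG hold, and $\epsilon_N=O(h^2)$. Since $A(s)=A(0)(1+|s|^{1+\kappa})+O(s^2)$, we have $\Lambda_x=0$. Formula (A3.1) gives

$$D_N=-h^{1+\kappa}\Sigma_x^{-1}\Omega\Sigma_x^{-1}+O(h^2),\qquad\Omega=A(0)\otimes\int|w|^{1+\kappa}Krr^Tdw,$$

and $\Omega$ is positive definite.

At $\theta=0$ all fitted parameters equal $(1,1)$. By (A1.2), the two components of the score then add up to $V_i-1$, whose mean is $x_i^{p+1}+O(1/N)$. Choose $k\in\{0,1\}$ with $p+1+k$ even. The entries of $W^N$ belonging to $\beta_{1k}$ and $\beta_{2k}$ satisfy

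$$E(W^N_{1k}+W^N_{2k})\sim\sqrt{Nh}\,h^{p+1}f_X(0)\int w^{p+1+k}K(w)\,dw.$$

Hence $|D_NEW^N|$ is eventually at least a positive multiple of $\sqrt{Nh}\,h^{p+2+\kappa}=1$. So (5) fails without $D_N$. The gap in BG is in their last step, where an $o_P(1)$ error in the Hessian multiplies $EW^N$, which may diverge.

**Derivatives need $Nh^{2j+1}\to\infty$.** By (5), $\hat\beta_{2j}$ equals a constant plus $(Nh^{2j+1})^{-1/2}$ times a variable with a nondegenerate normal limit. It can therefore be consistent only if $Nh^{2j+1}\to\infty$. Theorem 6.1 of BG claims consistency for all $j\le p$ when $Nh^3\to\infty$. This fails for $j=2$ and $h=N^{-1/4}$.

**Derivatives also need a condition on the threshold.** Take $p=1$, $\gamma\equiv1$, $f_X\equiv1$, $h=N^{-1/4}$ and $u=1/h$. Let $l=1$ for $s\le0$ and $l=l_0$ for $s>0$, so that $\phi_N=h$.

The mean score is zero for $x_i\le0$ and equals one vector $m_N=O(h)$ for $x_i>0$. The components of $m_N$ add up to $EV_i-1=-1/(2u+2)$, so its order is exactly $h$. By (5), the pair $(\hat\beta_{11}/\sigma(x),\hat\beta_{21})^T$ equals

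$$h^{-1}I(1,1)^{-1}m_N\,\frac{\int_0^1wK(w)\,dw}{\int w^2K(w)\,dw}+o_P(1).$$

This does not tend to the true value $0$.

## 5 Conclusion

In hazard form, the local GPD likelihood needs one comparison with the exponential distribution and one deterministic lemma. These yield existence, local uniqueness, the rate of convergence and the normal limit, and they show when the centring of BG is valid. Like the theorems of BG, the results concern the local solution of the likelihood equations and a nonrandom threshold. Exceedance designs that violate (3) are not covered.

## Appendix 1: The log GPD density and its moments

Throughout, $N$ is large, $C$ denotes constants that do not depend on $N$ or $i$, and $\xi$ is a standard exponential variable.

**Hazard form.** Put $V_i=\log(1+Y_i/u)$. The GPD has hazard rate $1/(\sigma+\gamma y)$. Under the substitution $y=u(e^v-1)$, the hazard rate becomes $1/(\tau^Ta(v))$, where

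$$\tau=(\sigma/\sigma(x),\ \gamma)^T,\qquad a(v)=(\gamma(x)e^{-v},\ 1-e^{-v})^T.$$

Up to a term free of the parameters, $\log g$ therefore equals

$$q(v,\tau)=-\log\big(\tau^Ta(v)\big)-\int_0^v\frac{dt}{\tau^Ta(t)}.\tag{A1.1}$$

Let $\Theta\subset(0,\infty)^2$ be a closed disc centred at $(1,\gamma(x_0))$. The number $\tau^Ta(v)$ is a convex combination of $\gamma(x)\tau_1$ and $\tau_2$, so it is bounded away from zero on $[0,\infty)\times\Theta$. Also, $a$ and its derivatives are bounded. Hence *$q$ and each of its partial derivatives are $O(1+v)$ on this set.*

**Exponential moments.** Fix $s$ and write $\gamma=\gamma(s)$. Then $\tau(s)^Ta(v)=\gamma$ for all $v$. Let dots denote derivatives in $\tau$, and let $G(v)=\int_0^va$. At $\tau=\tau(s)$,

$$\gamma^2\dot q=G-\gamma a,\qquad\gamma^3\ddot q=\gamma aa^T-2\int_0^vaa^T,\qquad\gamma^4\dot q\dot q^T=GG^T-\gamma(GG^T)'+\gamma^2aa^T.\tag{A1.2}$$

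Integration by parts gives $E\Psi(\gamma\xi)=\gamma E\Psi'(\gamma\xi)$ for $\Psi=G$, $\int_0^vaa^T$ and $GG^T$, since all three vanish at $0$. So at $(v,\tau)=(\gamma\xi,\tau(s))$,

$$E\dot q=0,\qquad-E\ddot q=E\dot q\dot q^T=\gamma^{-2}Eaa^T=I(\tau(s)).\tag{A1.3}$$

The last equality follows from $Ee^{-k\gamma\xi}=1/(1+k\gamma)$ for $k=1,2$.

**Comparison with the exponential law.** Call a smooth function $\psi(v,\tau)$ *tame* if it and each of its partial derivatives are bounded on $[0,\infty)\times\Theta$ by polynomials in $v$ that do not depend on $N$. Derivatives of $q$, and products of them, are tame.

**Lemma A.1.** *If $\psi$ is tame, then uniformly in $i$ and $\tau\in\Theta$,*
$$E\psi(V_i,\tau)=E\psi(\gamma(x_i)\xi,\tau)+O(\phi_N).$$

*Proof.* By (2),
$$P(V_i>v)=e^{-v/\gamma(x_i)+\Delta(v)},\qquad\Delta(v)=\log\frac{l(ue^v;x_i)}{l(u;x_i)}.$$
As in the usual proof of Potter's bounds, split $[0,v]$ into steps of length at most 1. Then C.7 gives
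$$|\Delta(v)|\le\sum_{0\le k\le v}C\phi(ue^k;x_i).$$

Fix $\eta>0$ with $3\eta\le1/\max\gamma$. By C.7 again, for large $N$ the $k$-th term is at most $\eta$, and also at most $C\phi_Ne^{\eta k}$. Thus $|\Delta(v)|\le\eta(v+1)$ and $|\Delta(v)|\le C\phi_Ne^{\eta v}$. Since $|e^\Delta-1|\le|\Delta|e^{|\Delta|}$,
$$\big|P(V_i>v)-e^{-v/\gamma(x_i)}\big|\le C\phi_Ne^{-\eta v}.$$
Now apply $E\psi(V,\tau)=\psi(0,\tau)+\int_0^\infty\partial_v\psi(v,\tau)P(V>v)\,dv$ to $V=V_i$ and to $V=\gamma(x_i)\xi$. ∎

## Appendix 2: Consistency

**Lemma A.2.** *Let $F$ be twice continuously differentiable on $B=\{|\theta|\le\delta\}$. Suppose that the eigenvalues of $-\nabla^2F$ are at least $\lambda>0$ on $B$, and that $|\nabla F(0)|<\lambda\delta/2$. Then $F$ has exactly one stationary point $\tilde\theta$ in $B$, and it maximizes $F$ over $B$. For every $b\in B$,*

$$\tilde\theta-b=\Big[-\int_0^1\nabla^2F\big(b+t(\tilde\theta-b)\big)\,dt\Big]^{-1}\nabla F(b).\tag{A2.1}$$

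*In particular, $|\tilde\theta|\le|\nabla F(0)|/\lambda$.*

*Proof.* On the boundary of $B$ we have $F(\theta)-F(0)\le\delta|\nabla F(0)|-\lambda\delta^2/2<0$. So the maximum is attained in the interior. By strict concavity there is no other stationary point. Integrating $\nabla^2F$ along the segment from $b$ to $\tilde\theta$ gives (A2.1). ∎

**Proof of Theorem 1.** Let $\tau_i(\theta)$ be the parameter fitted at $x_i$ in (4), with scale in units of $\sigma(x)$. By C.5 and Taylor's theorem,

$$\tau_i(\theta)=\tau_i(0)+(I_2\otimes r(w_i))^T\theta,\qquad\tau_i(0)=\tau(x_i)+O(h^{p+1}).$$

Take the radius $\delta$ of $B$ so small that $\tau_i(\theta)\in\Theta$ for all $\theta\in B$. The score $S=\nabla L_N$ and the negative Hessian $J=-\nabla^2L_N$ are

$$S(\theta)=\frac1{Nh}\sum_iK(w_i)\,\dot q(V_i,\tau_i(\theta))\otimes r(w_i),$$

$$J(\theta)=-\frac1{Nh}\sum_iK(w_i)\,\ddot q(V_i,\tau_i(\theta))\otimes r(w_i)r(w_i)^T.$$

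*Means.* For tame $\psi$, the map $\tau\mapsto E\psi(\gamma(x_i)\xi,\tau)$ is bounded and Lipschitz, uniformly in $i$ and $N$. So Lemma A.1 gives, uniformly in $i$ and $\theta\in B$,

$$E\psi(V_i,\tau_i(\theta))=E\psi(\gamma(x_i)\xi,\tau(x_i))+O(\epsilon_N+|\theta|).\tag{A2.2}$$

In particular, all moments of $V_i$ and of the summands above are bounded.

For a function $k$ on $\mathcal R_x$ with bounded supremum and Lipschitz constant, (3) and integration by parts give

$$\frac1{Nh}\sum_ik(w_i)=\int_{\mathcal R_x}k(w)f_X(x+hw)\,dw+O\big((Nh)^{-1/2}\big).\tag{A2.3}$$

From (A1.3), (A2.2) and (A2.3) we obtain

$$ES(0)=O(\epsilon_N),\qquad EJ(\theta)=\Sigma_{x,h}+O(\epsilon_N+|\theta|),\tag{A2.4}$$

where

$$\Sigma_{x,h}=\int_{\mathcal R_x}K(w)\,A(x+hw)\otimes r(w)r(w)^T\,dw=\Sigma_x+h\Lambda_x+o(h).\tag{A2.5}$$

The last equality holds because $A$ is differentiable at $x_0$ and $|x-x_0|\le h$.

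*Concavity.* The third derivatives of $q$ are $O(1+v)$, so on $B$

$$\|J(\theta)-J(0)\|\le|\theta|\,U_N,\qquad U_N=\frac C{Nh}\sum_i(1+V_i).\tag{A2.6}$$

By independence, $U_N$ and the entries of $S(0)$ and $J(0)$ have variance $O(1/(Nh))$. Chebyshev's inequality gives

$$S(0)=O_P(\epsilon_N),\qquad J(0)=\Sigma_x+o_P(1),\tag{A2.7}$$

and a constant $C_1$ with $EU_N\le C_1$ and $P(U_N\le C_1)\to1$.

Choose $\lambda>0$ such that the eigenvalues of $\Sigma_x$ are at least $3\lambda$, and reduce $\delta$ so that $C_1\delta\le\lambda$. With probability tending to 1, the eigenvalues of $J$ are then at least $\lambda$ throughout $B$, and $|S(0)|<\lambda\delta/2$. Lemma A.2 with $F=L_N$ yields $\hat\theta$, with $|\hat\theta|\le|S(0)|/\lambda=O_P(\epsilon_N)$. On the exceptional event put $\hat\theta=0$.

The last assertion of the theorem follows on dividing the entries of $\hat\theta$ of degree $j$ by $h^j$. ∎

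## Appendix 3: Asymptotic normality

**Proof of Theorem 2(a).**

*The bias.* The bound $O(1+v)$ allows differentiation under the expectation, so $EL_N$ has gradient $ES$ and Hessian $-EJ$. By (A2.4)–(A2.6), Lemma A.2 also applies to $F=EL_N$, with the same $\lambda$ and $\delta$. It yields a nonrandom point $\theta^*=O(\epsilon_N)$ with $ES(\theta^*)=0$.

Take $b=0$ in (A2.1) and use (A2.4):

$$\sqrt{Nh}\,\theta^*=\big(\Sigma_{x,h}+O(\epsilon_N)\big)^{-1}EW^N.\tag{A3.1}$$

By (A2.5), the inverse matrix here equals $\Sigma_x^{-1}-h\Sigma_x^{-1}\Lambda_x\Sigma_x^{-1}+D_N$ with $D_N=o(h)+O(\epsilon_N)$. This defines $D_N$. The centring in (5) is thus exactly $\sqrt{Nh}\,\theta^*$.

*The fluctuation.* Now take $F=L_N$ and $b=\theta^*$ in (A2.1). Since $\theta^*\to0$ and $\hat\theta\to0$ in probability, (A2.6) and (A2.7) give

$$\sqrt{Nh}\,(\hat\theta-\theta^*)=\big(\Sigma_x+o_P(1)\big)^{-1}\sqrt{Nh}\,S(\theta^*)\tag{A3.2}$$

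with probability tending to 1.

Write $\dot q_i=\dot q(V_i,\tau_i(\theta^*))$. As $ES(\theta^*)=0$,

$$\sqrt{Nh}\,S(\theta^*)=\sum_i(Nh)^{-1/2}K(w_i)\,(\dot q_i-E\dot q_i)\otimes r(w_i).$$

The terms are independent and centred, and their fourth moments add up to $O(1/(Nh))$. By (A1.3) and (A2.2), $\operatorname{Cov}(\dot q_i)=I(\tau(x))+o(1)$ uniformly in $i$. By (A2.3), the sum therefore has covariance $\Gamma_x+o(1)$.

Liapunov's theorem, applied to linear combinations, gives $\Gamma_x^{-1/2}\sqrt{Nh}\,S(\theta^*)\to N(0,I_{2p+2})$ in distribution. With (A3.2) and Slutsky's lemma, this proves (5). ∎

**Proof of Theorem 2(b).** A nonrandom shift preserves a limit law if and only if it tends to zero. This gives the equivalence.

By (A2.4), $EW^N=O(\sqrt{Nh}\,\epsilon_N)$. Under C.8 we have $\epsilon_N=O(h^{p+1}+(Nh)^{-1/2})$. Hence

$$D_NEW^N=\sqrt{Nh}\,\big\{o(h\epsilon_N)+O(\epsilon_N^2)\big\}=o\big(\sqrt{Nh}\,h^{p+2}\big)+O\big(\sqrt{Nh}\,h^{2p+2}\big)+o(1).$$

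This tends to zero if $p\ge1$ and (6) holds, or if $p=0$ and $Nh^5\to0$.

There remains the case $p=0$ with $x$ interior and $Nh^5=O(1)$. Here $\tau_i(0)=\tau(x)$. The function $\mu(s)=E\dot q(\gamma(s)\xi,\tau(x))$ is twice differentiable, and $\mu(x)=0$ by (A1.3). Lemma A.1 gives

$$E\dot q(V_i,\tau(x))=h\mu'(x)w_i+O(h^2+\phi_N).$$

By (A2.3) and the symmetry of $K$, we have $(Nh)^{-1}\sum_iK(w_i)w_i=O(h+(Nh)^{-1/2})$. So $EW^N=O(\sqrt{Nh}\,(h^2+\phi_N)+h)=O(1)$, while $D_N\to0$. ∎
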